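\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\ctrue}{\chi^{\rm true}}

\title{A Short Proof of the Evaluation-Complexity Bound\\
for Metric-Aware Trust-Region Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

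\begin{document}
\maketitle

\begin{abstract}
The derivative-free trust-region method MATRO of Hu, Xie, Yuan, and Zhang
reaches an $\varepsilon$-stationary point within $\cO(\varepsilon^{-2})$
iterations and $\cO(n^2\varepsilon^{-2})$ function evaluations. This paper
gives a short proof of their theorem. The criticality safeguard makes the
predicted reduction at least quadratic in the radius, whereas the error of a
fully quadratic model is cubic. Steps are therefore accepted below a fixed
radius that does not depend on $\varepsilon$, and there is no need to balance
contractions of the radius against expansions. The resulting bound is
explicit. It requires neither a small criticality constant nor any expansion
of the radius. We also show that the theorem can fail if the safeguard is
iterated with refitted models, and we give a backtracking rule that restores it.
\end{abstract}

\noindent\textbf{Keywords.} derivative-free optimization, trust-region methods,
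fully quadratic models, criticality safeguard, evaluation complexity

\section{Introduction}

In derivative-free optimization (DFO), the cost of a method is measured by the
number of function values it requests. Model-based trust-region methods spend
most of these values on interpolation, so a bound on their cost starts from a
bound on their iterations. Hu, Xie, Yuan, and Zhang \cite{MATRO} give such a
bound for MATRO, a method with fully quadratic models and ellipsoidal trust
regions. Their main result \cite[Theorem~4.8]{MATRO} states that
$\cO(\varepsilon^{-2})$ iterations and $\cO(n^2\varepsilon^{-2})$ evaluations
suffice to bring the gradient norm, measured in the current metric, down to
$\varepsilon$.

The usual proof of a result of this kind shows that a step is accepted once the
radius is of order $\varepsilon$. About $\log(1/\varepsilon)$ contractions
separate that threshold from the largest radius, so rejected steps have to be
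charged to earlier expansions. The proof in \cite{MATRO} takes this route. It
divides the accepted steps into those with large and small radii, and it
appeals to a logarithmic accounting of the radius to count the rest.

For MATRO the threshold can be taken to be a constant. The criticality
safeguard keeps the radius $\Delta_k$ below a multiple of the model gradient
norm, and so the predicted and actual reductions satisfy
\begin{equation}\label{eq:idea}
  \pred_k\ge a\Delta_k^2,
  \qquad
  \pred_k-\ared_k\le\kappa_f\Delta_k^3 .
\end{equation}
Neither inequality involves $\varepsilon$. Together they give a radius $\delta$
below which no step is rejected, however close the iterate is to stationarity.
A fixed number of contractions brings any radius below $\delta$, so every
window of some fixed length contains an accepted step. Each such step lowers
the objective by a multiple of $\varepsilon^2$, and the theorem follows.
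Table~\ref{tab:compare} compares this argument with the earlier ones.

\begin{table}[t]
\centering
\caption{Three proofs of an $\cO(\varepsilon^{-2})$ iteration bound. The
second concerns a related method with fully linear models.}
\label{tab:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Proof & Acceptance threshold & Rejections counted by & Expansion factor\\
\midrule
Hu et al.\ \cite{MATRO} & depends on $\varepsilon$
  & radius accounting & at least $\gamma_{\rm inc}>1$\\
Chaudhry--Scheinberg \cite{CS} & depends on $\varepsilon$
  & radius accounting & fixed\\
Section~\ref{sec:convergence} & constant
  & windows of fixed length & any value $\ge1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:framework} states the method and checks that our hypotheses
follow from those of \cite{MATRO}. Section~\ref{sec:convergence} contains the
whole proof, which consists of one lemma and a two-step count and invokes no
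outside result. Section~\ref{sec:refit} is a supplement on implementations that
refit the model inside the safeguard.

\subsection{Related work}

Fully quadratic models and criticality steps are developed by Conn, Scheinberg,
and Vicente \cite{CSVpaper,CSVbook}; the two-sided condition \eqref{eq:cut}
below is modeled on their criticality step. Garmanjani, J\'udice, and Vicente
\cite{GJV} prove worst-case bounds for methods of this type. The shortest
derivative-free analysis that we know is that of Chaudhry and Scheinberg
\cite[Section~2]{CS}, who compare the numbers of contractions and expansions.
Gratton, Royer, Vicente, and Zhang \cite{GRVZ} instead sum the squared radii.
Both arguments need an upper bound on the expansion factor, as does the general
complexity theorem of Rieussec and Bastin \cite[Theorem~4.1]{RB}. The
assumptions of \cite{MATRO} contain no such bound. On the other hand, those
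analyses need only first-order model accuracy, whereas ours uses the cubic
error bound that MATRO assumes.

The closest argument is due to Curtis, Lubberts, and Robinson
\cite[Lemma~2.6 and Theorem~2.9]{CLR}. They bound the number of consecutive
rejections for a method with exact gradients whose radius is reset to a
multiple of the gradient norm after each accepted step. We borrow their way of
counting. The other ingredients are also known. A decrease of order
$\Delta_k^2$ is used in \cite{BSV} and \cite[Lemma~2.5]{CS}, and the induction
that bounds the radius from below is classical \cite[Chapter~6]{CGT}.
Second-order trust-region theory \cite{CGT,CSVbook} compares a cubic error with
a quadratic decrease obtained from negative curvature. Our contribution is to
obtain that comparison from the first-order safeguard, with constants free of
$\varepsilon$, and to use it in place of the radius accounting.

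\subsection{Notation}

The objective is $f:\R^n\to\R$, and $\norm{\cdot}$ is the Euclidean norm.
Iteration $k$ has an iterate $x_k$, a symmetric positive definite metric $M_k$,
and a model gradient $g_k$. The model and true stationarity measures are
\[
  \chi_k=\norm{g_k},\qquad \ctrue_k=\norm{M_k^{-1/2}\nabla f(x_k)} .
\]
We write $\hD_k$ for the radius at the start of the iteration and $\Delta_k$
for the radius after the safeguard; \cite{MATRO} uses one symbol for both. Our
$\gamma$, $\mu$, and $h$ are called $\gamma_{\rm dec}$, $\mu_{\rm crit}$, and
$\bar h_+$ there. A full quadratic interpolation set has $q_n=(n+1)(n+2)/2$
points.

\section{Trust-Region Framework}
\label{sec:framework}

This section describes the method in the variables $y=M_k^{1/2}(x-x_k)$, in
which the trust region is a Euclidean ball. The rule that selects $M_k$ plays
no part in the analysis.

\subsection{The iteration}

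Fix $0<\eta_1\le\eta_2<1$, $0<\gamma<1$, $\mu>0$, and $\hD_0>0$. Iteration $k$
selects or repairs an interpolation set and fits a model
\[
  m_k(y)=f(x_k)+g_k^\top y+\tfrac12y^\top B_ky
  \qquad\text{to}\qquad
  \widetilde f_k(y)=f(x_k+M_k^{-1/2}y).
\]
The criticality safeguard then sets
\begin{equation}\label{eq:printed}
  \Delta_k=
  \begin{cases}
    \min\{\hD_k,\mu\chi_k\}, & \chi_k\le1,\\
    \hD_k, & \chi_k>1.
  \end{cases}
\end{equation}
These two operations are lines 4--9 of \cite[Algorithm~1]{MATRO}. They are
printed there as a loop, but the assignment $\Delta_k\leftarrow\mu\chi_k$ makes
the exit test hold with equality. The loop therefore runs once, and an
iteration has at most one geometry repair.

Next the method chooses a step $y_k$ with $\norm{y_k}\le\Delta_k$ and computes
\[
  \pred_k=f(x_k)-m_k(y_k),\qquad
  \ared_k=f(x_k)-\widetilde f_k(y_k),\qquad
  \rho_k=\ared_k/\pred_k,
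\]
with $\rho_k=-\infty$ if $\pred_k\le0$. If $\rho_k\ge\eta_1$, the step is
\emph{accepted} and $x_{k+1}=x_k+M_k^{-1/2}y_k$. Otherwise it is
\emph{rejected} and $x_{k+1}=x_k$. Finally, $\hD_{k+1}$ and $M_{k+1}$ are chosen.

\subsection{Assumptions}

\begin{assumption}[Lower bound and model accuracy]\label{as:model}
The objective is at least $f_\star$ on every trust region. There are
$\kappa_f,\kappa_g>0$ such that, for all $k$,
\begin{equation}\label{eq:accuracy}
  |\widetilde f_k(y_k)-m_k(y_k)|\le\kappa_f\Delta_k^3,
  \qquad
  \norm{M_k^{-1/2}\nabla f(x_k)-g_k}\le\kappa_g\Delta_k^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Safeguard]\label{as:safeguard}
If $\chi_k\le1$, then $\Delta_k\le\mu\chi_k$. There is $\beta>0$ such that, for
all $k$,
\begin{equation}\label{eq:cut}
  \min\{\hD_k,\beta\chi_k\}\le\Delta_k\le\hD_k .
\end{equation}
\end{assumption}

\begin{assumption}[Model decrease and next radius]\label{as:update}
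There are $c_{\rm dec}>0$, $h\ge1$, and $\Dmax<\infty$ such that, for all $k$,
we have $\hD_k\le\Dmax$,
\begin{equation}\label{eq:cauchy}
  \pred_k\ge c_{\rm dec}\min\{\chi_k^2/h,\ \Delta_k\chi_k\},
\end{equation}
and
\begin{equation}\label{eq:update}
  \hD_{k+1}\
  \begin{cases}
    {}=\gamma\Delta_k, & \rho_k<\eta_1,\\
    {}\ge\gamma\Delta_k, & \eta_1\le\rho_k<\eta_2,\\
    {}\ge\Delta_k, & \rho_k\ge\eta_2 .
  \end{cases}
\end{equation}
\end{assumption}

All three assumptions hold in the setting of \cite[Theorem~4.8]{MATRO}.
Assumption~\ref{as:model} is part of Assumption~4.1 there, which requires fully
quadratic models with uniform constants. Assumption~\ref{as:safeguard} follows
from \eqref{eq:printed} with $\beta=\mu$; other values of $\beta$ are needed
only in Section~\ref{sec:refit}. Assumption~\ref{as:update} follows from
Assumption~4.4 there, except that \cite{MATRO} leaves the middle case of
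\eqref{eq:update} to the standard trust-region rule. That rule either keeps the
radius or reduces it by no more than a rejection does, and we allow both.

\begin{remark}[Accuracy from poisedness]
The bounds \eqref{eq:accuracy} can also be checked directly from the smoothness
and geometry conditions of \cite{MATRO}, by the usual Lagrange-polynomial
argument. Suppose that $\nabla^2f$ is $L_2$-Lipschitz on the trust regions and
that $M_k\succeq m_{\min}I$ with $m_{\min}>0$. Suppose also that the
interpolation points lie in the ball $\norm{y}\le\Delta_k$ and that their
Lagrange polynomials are bounded by $\Lambda$ in absolute value there. On this
ball, the quadratic Taylor polynomial $p$ of $\widetilde f_k$ at $0$ satisfies
\[
  |\widetilde f_k-p|\le E:=\tfrac16L_2m_{\min}^{-3/2}\Delta_k^3 .
\]
The quadratic $e=m_k-p$ has $|e|\le E$ at the interpolation points, so
$|e|\le q_n\Lambda E$ on the ball. Hence
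$|\widetilde f_k-m_k|\le(1+q_n\Lambda)E$. The identity
$2\nabla e(0)^\top y=e(y)-e(-y)$ gives
$\norm{\nabla e(0)}\le q_n\Lambda E/\Delta_k$, which is the gradient bound.
\end{remark}

\section{Convergence without Radius Accounting}
\label{sec:convergence}

We first establish \eqref{eq:idea} and then count iterations. The constants
\[
  K=\max\{1,\mu,\Dmax\},\qquad
  a=\frac{c_{\rm dec}}{hK^2},\qquad
  b=1+\kappa_gK^2,\qquad
  \delta=\frac{(1-\eta_2)a}{\kappa_f}
\]
depend on neither $k$ nor $\varepsilon$. Fix also an integer $L\ge1$ with
$\gamma^{L-1}\Dmax\le\delta$.

\subsection{Acceptance below a fixed radius}

\begin{lemma}[Consequences of the safeguard]\label{lem:key}
Under Assumptions~\ref{as:model}--\ref{as:update}, every iteration satisfies
\[
  \textup{(i)}\ \ \ctrue_k\le b\chi_k;\qquad
  \textup{(ii)}\ \ \pred_k\ge a\Delta_k^2;\qquad
  \textup{(iii)}\ \ \rho_k\ge\eta_2\ \text{ if }\ 0<\Delta_k\le\delta .
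\]
\end{lemma}

\begin{proof}
We have $\Delta_k\le K\chi_k$: this follows from the safeguard if $\chi_k\le1$,
and from $\Delta_k\le K$ otherwise. Thus \eqref{eq:accuracy} gives
$\ctrue_k\le\chi_k+\kappa_g\Delta_k^2\le\chi_k+\kappa_gK^2\chi_k$, which is (i).
Substituting $\chi_k\ge\Delta_k/K$ into \eqref{eq:cauchy} gives (ii). If
$0<\Delta_k\le\delta$, then
\[
  1-\rho_k=\frac{\widetilde f_k(y_k)-m_k(y_k)}{\pred_k}
  \le\frac{\kappa_f\Delta_k^3}{a\Delta_k^2}\le1-\eta_2 .\qedhere
\]
\end{proof}

\subsection{Iteration and evaluation counts}

\begin{theorem}[First-order complexity]\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:update} hold, let
$\varepsilon\in(0,1)$, and put
$r=\min\{\hD_0,\gamma\delta,\beta\varepsilon/b\}$. If $\ctrue_k>\varepsilon$
for all $k<N$, then
\begin{equation}\label{eq:main}
  N\le L\left(1+\frac{f(x_0)-f_\star}{\eta_1a\,r^2}\right)
  =\cO(\varepsilon^{-2}).
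\end{equation}
In particular, $N_\varepsilon=\min\{k:\ctrue_k\le\varepsilon\}$ exists and obeys
\eqref{eq:main}. If a geometry repair costs at most $C_{\rm geom}q_n$
evaluations, then MATRO reaches $x_{N_\varepsilon}$ within
$\cO(q_n\varepsilon^{-2})=\cO(n^2\varepsilon^{-2})$ evaluations.
\end{theorem}

\begin{proof}
\emph{Step 1: $\Delta_k\ge r$ for all $k<N$.} Suppose that $\hD_k\ge r$, as is
the case for $k=0$. Lemma~\ref{lem:key}(i) gives
$\beta\chi_k>\beta\varepsilon/b\ge r$, so $\Delta_k\ge r$ by \eqref{eq:cut}. If
$\Delta_k\le\delta$, then $\hD_{k+1}\ge\Delta_k\ge r$ by
Lemma~\ref{lem:key}(iii) and \eqref{eq:update}. Otherwise
$\hD_{k+1}\ge\gamma\delta\ge r$. This completes the induction.

\emph{Step 2: any $L$ consecutive iterations before $N$ include an accepted
step.} If the first $L-1$ steps are rejected, the last has radius at most
$\gamma^{L-1}\Dmax\le\delta$ and is accepted by Lemma~\ref{lem:key}(iii).

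Hence at least $\lfloor N/L\rfloor$ of the first $N$ steps are accepted. By
Lemma~\ref{lem:key}(ii) and Step~1, each of them lowers $f$ by at least
$\eta_1ar^2$, and the rejected steps leave $f$ unchanged. Therefore
\[
  \lfloor N/L\rfloor\,\eta_1ar^2\le f(x_0)-f_\star .
\]
This proves \eqref{eq:main}, because
$r\ge\varepsilon\min\{\hD_0,\gamma\delta,\beta/b\}$. The initialization costs
at most $1+q_n$ evaluations, and each iteration costs at most
$1+C_{\rm geom}q_n$, which gives the last claim.
\end{proof}

\begin{corollary}[Global convergence]
Under Assumptions~\ref{as:model}--\ref{as:update}, either some iterate is
stationary or $\liminf_{k\to\infty}\ctrue_k=0$. The latter holds in every
infinite run with positive radii.
\end{corollary}

\begin{proof}
If $\Delta_k=0$, then $\chi_k=0$ by Assumption~\ref{as:safeguard} at the first
such $k$, and $x_k$ is stationary by Lemma~\ref{lem:key}(i). If all radii are
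positive, Theorem~\ref{thm:main} applies to the run started at any index. Thus,
for each $\varepsilon\in(0,1)$, there are arbitrarily large $k$ with
$\ctrue_k\le\varepsilon$.
\end{proof}

\begin{remark}[Hypotheses and constants]
The proof does not use the condition $\kappa_g\mu^2\le1/2$ of
\cite[Assumption~4.3]{MATRO}, so $\mu$ can be chosen without knowing
$\kappa_g$. Nor does it use the expansion required in
\cite[Assumption~4.4]{MATRO}: when $\rho_k\ge\eta_2$, any
$\hD_{k+1}\in[\Delta_k,\Dmax]$ is allowed. As in \cite{MATRO}, the factor $n^2$
records the size of the interpolation set, and any dependence of $\kappa_f$,
$\kappa_g$, or $h$ on $n$ is absorbed into the constant.
\end{remark}

\section{Refitting inside the Safeguard}
\label{sec:refit}

The rule \eqref{eq:printed} reduces the radius without changing the model.
Accuracy on the reduced ball is therefore a real hypothesis, here and in
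\cite{MATRO}. An implementation could secure it by refitting, and one might
read the loop in \cite[Algorithm~1]{MATRO} in that way. Say that a model with
radius $\Delta$ and gradient norm $\chi$ \emph{fails} if $\chi\le1$ and
$\Delta>\mu\chi$. On this reading, the method sets $\Delta\leftarrow\mu\chi$
and refits until the new model does not fail. We show that the complexity
theorem is false for this variant, and that a change of one line repairs it.

\subsection{Two counterexamples}

Take $n=1$, $M_k=1$, and $\mu=1/2$, and interpolate at $y=0,\pm\Delta$. This set
is poised with $\Lambda=1$, and the model gradient is a central difference. If
$|f'''|\le1$, Rolle's theorem shows that the model error $e$ satisfies
$|e''|\le2\Delta$, $|e'|\le2\Delta^2$, and $|e|\le2\Delta^3$ on
$[-\Delta,\Delta]$. The models are thus fully quadratic, and
$\kappa_g\mu^2=1/2$, as \cite{MATRO} permits.

\begin{example}[The loop need not end]
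Let $f(x)=\exp(x)$, $x_0=-1$, and $\hD_0=\Dmax=1$. The model gradient
$\chi(\Delta)=\exp(-1)\sinh(\Delta)/\Delta$ is strictly increasing and
$\chi(1)<1$, so the first model fails. If the model fails at $\Delta$, the next
radius is $\Delta'=\chi(\Delta)/2<\Delta$. Then $\Delta'>\chi(\Delta')/2$, and
the next model fails as well. The first iteration uses infinitely many
evaluations.
\end{example}

\begin{example}[The radius can collapse]
Let $f(x)=\sin x$, $x_0=0$, $\Dmax=\pi$, and $\hD_k=\pi-2^{-k}$. Suppose that
$x_k\in[-1/2,0]$. The model gradient
$\chi(\Delta)=\cos(x_k)\sin(\Delta)/\Delta$ is positive and decreasing on
$(0,\pi)$, and $\chi(\hD_k)\le2^{-k-1}$. The first model fails, and the radius
becomes $\Delta_k=\chi(\hD_k)/2\le2^{-k-2}$. The refitted model does not fail,
because $\Delta_k\le\chi(\Delta_k)/2=\chi_k/2$.

Since $|B_k|\le1$, this model is increasing on $[-\Delta_k,\Delta_k]$. Its
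minimizer $y_k=-\Delta_k$ is an interpolation point, so $\rho_k=1$. The next
radius $\hD_{k+1}\ge2\Delta_k$ is allowed by \cite[Assumption~4.4]{MATRO} with
$\gamma_{\rm inc}=2$. The steps have total length at most
$\sum_k2^{-k-2}=1/2$, so by induction all iterates lie in $[-1/2,0]$. The three
assumptions of \cite[Theorem~4.8]{MATRO} hold, and yet
$\ctrue_k\ge\cos(1/2)$ for every $k$.
\end{example}

\subsection{A backtracking safeguard}

In the second example an inaccurate gradient determines the new radius, and the
lower bound in \eqref{eq:cut} is lost. Reducing the radius by a fixed factor,
as in \cite{CSVpaper}, avoids both problems.

\begin{proposition}[Complexity with refitted models]
Replace \eqref{eq:printed} by the following loop: fit a model at
$\Delta=\hD_k$ and, while it fails, set $\Delta\leftarrow\gamma\Delta$ and
refit. Let Assumptions~\ref{as:model} and~\ref{as:update} hold, and let every
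fitted model satisfy the gradient bound in \eqref{eq:accuracy} for its own
radius. Then the loop ends whenever $\ctrue_k>0$,
Assumption~\ref{as:safeguard} holds, and so does \eqref{eq:main}. If, in
addition, $\hD_{k+1}\le\Gamma\Delta_k$ for a constant $\Gamma\ge1$ and each fit
costs at most $C_{\rm geom}q_n$ evaluations, then $x_{N_\varepsilon}$ is
reached within $\cO(n^2\varepsilon^{-2})$ evaluations.
\end{proposition}

\begin{proof}
Put $c=1/\mu+\kappa_g\Dmax$. If a model fails at radius $\Delta$, then
$\ctrue_k\le\Delta/\mu+\kappa_g\Delta^2\le c\Delta$. Hence the loop ends when
$\ctrue_k>0$, and on exit $\chi_k>1$ or $\Delta_k\le\mu\chi_k$. If
$\Delta_k<\hD_k$, a model failed at radius $\Delta_k/\gamma$, and so
\[
  \chi_k\le\ctrue_k+\kappa_g\Delta_k^2\le2c\Delta_k/\gamma .
\]
Thus \eqref{eq:cut} holds with $\beta=\gamma/(2c)$, and \eqref{eq:main} follows.

Let $N=N_\varepsilon\ge1$, and let $P$ be the number of refits in the first $N$
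iterations. Step~1 of the proof of Theorem~\ref{thm:main} gives
$r\le\Delta_{N-1}\le\hD_0\Gamma^N\gamma^P$. Therefore
$P\log(1/\gamma)\le N\log\Gamma+\log(\hD_0/r)$, and the total number $N+P$ of
fits is $\cO(\varepsilon^{-2})$.
\end{proof}

\section{Conclusion}

The complexity bound for MATRO follows from the inequality
$\Delta_k\le K\chi_k$ and the cubic accuracy of its models. Together they give
an acceptance threshold that is independent of the tolerance, after which a
lower bound on the radius and a count over windows of fixed length finish the
proof. The metric enters only through the constants in the assumptions, so the
same proof covers any trust-region method that satisfies
Assumptions~\ref{as:model}--\ref{as:update}.

\end{document}
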